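# Beyond diagonal dominance: two-sparse linear systems in linear expected time per digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a real or complex $m\times n$ matrix with at most two nonzero entries in each row, and let $A=B^*B$. We give a randomized algorithm that takes $B$, a vector $b$ and $\epsilon\in(0,1)$, and returns $x$ with $\mathbb E\|x-A^+b\|_A^2\le\epsilon^2\|A^+b\|_A^2$ in expected time
$$O\!\left(m+n+\frac{m\log(1/\epsilon)}{\log(2+m/n)}\right).$$
Time is counted in exact arithmetic, with rounding to an integer or to a power of two at unit cost. Nothing is assumed about the sizes of the entries or the condition number. Every symmetric or Hermitian diagonally dominant matrix with $m$ nonzero entries has such a factor $B$, so the same bound holds for these matrices. The solver applies sampled corrections in a hierarchy of subspaces, and finds the important rows for all corrections together in linear expected time.

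## 1 Introduction

A real symmetric matrix is diagonally dominant (SDD) if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. Since Spielman and Teng [ST04] solved SDD systems in nearly linear time, these solvers have become a standard subroutine for flows, eigenvectors, sparsification and elliptic equations. Koutis, Miller and Peng [KMP10] lowered the running time to $O(m\log^2n\log(1/\epsilon))$, up to $\log\log n$ factors. The best published bound we know of is $O(m(\log\log n)^{O(1)}\log(1/\epsilon))$, due to Jambulapati and Sidford [JS21].

An SDD quadratic form is a sum of terms $w(x_u\pm x_v)^2$ and $wx_u^2$. Many applications need terms $|\alpha x_u+\beta x_v|^2$ with arbitrary coefficients. Unequal magnitudes arise in generalized flow, and complex phases arise in magnetic Laplacians and angular synchronization. The published solvers for these systems lose logarithmic factors in $n$, and for unequal magnitudes also in the condition number.

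This paper gives one solver for all such systems, provided that the terms are given. In exact arithmetic it reaches constant accuracy in linear expected time. Each further $O(m)$ expected operations gain $\Omega(\log(2+m/n))$ bits. For SDD systems this removes the remaining $\log\log n$ factors, and the cost per bit is $o(m)$ whenever $m/n$ grows.

Section 2 fixes notation and the model of computation. Section 3 reviews earlier work, and Section 4 states the result and outlines the proof. Sections 5 to 7 construct the subspaces, find the important rows and sample the others. Section 8 treats matrices with many more rows than columns, and Section 9 reduces the general case to that one. The Appendix collects the complete algorithm.

## 2 Preliminaries

A matrix is *two-sparse* if each row has at most two nonzero entries. We write $B_e$ for row $e$ of $B$, $B_S$ for the rows in a set $S$, and $A_S=B_S^*B_S$. For positive semidefinite $W$ let $\|x\|_W^2=x^*Wx$. When $x$ or $W$ is random, put
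$$[\![x]\!]_W=(\mathbb E\,x^*Wx)^{1/2}.$$
This satisfies the triangle inequality. Distance in the $A$-norm is denoted $\operatorname{dist}_A$. We write $X\approx_\delta Y$ for $e^{-\delta}Y\preceq X\preceq e^\delta Y$.

**Model.** We use a real RAM with the usual operations on index words. Arithmetic, radicals, comparisons and drawing a uniform number in $[0,1]$ have unit cost. So does rounding down to an integer or to a power of two. Apart from setting parameters and drawing random indices, rounding is used only to locate points in a grid in Section 6. We make no claim about bit complexity.

**Singular matrices.** Join two columns if some row is nonzero in both. On a connected component, a null vector of $B$ is determined by any one of its entries, and is either zero or nowhere zero. Propagating along spanning trees and testing the remaining rows therefore gives a basis of $\ker B$ with disjoint supports, in time $O(m+n)$. Project $b$ orthogonally to this kernel and delete one column from each singular component. The solution of the reduced system, padded with zeros, differs from $A^+b$ by a null vector. Unless stated otherwise, $B$ has full column rank from now on.

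**Definition 2.1.** An *$\epsilon$-solver* for $A$ is a random linear circuit $M$ such that $[\![Mb-A^{-1}b]\!]_A\le\epsilon\|A^{-1}b\|_A$ for every fixed $b$.

The time spent building a circuit bounds its size. Both $M$ and $M^*$ can be applied in time proportional to that size, the latter by running the circuit backwards with conjugated coefficients. Iterating $x\leftarrow x+M(b-Ax)$ with $t$ independent $\epsilon$-solvers gives an $\epsilon^t$-solver, at an extra cost of $O(tm)$.

We use three published results.

* **Path maxima** [HT84, Kom85, Kin97, Hag09]. Given a weighted forest on $n$ vertices and $q$ pairs of vertices, the lowest common ancestors and the maximum weights on the $q$ connecting paths can be found in time $O(n+q)$.
* **Spanning forests** [KKT95]. A minimum spanning forest can be found in linear expected time. Suppose each edge of an $n$-vertex weighted multigraph is sampled independently with probability $p$, and $F$ is a minimum spanning forest of the sample. In expectation, at most $n/p$ edges either join different trees of $F$ or are lighter than the heaviest edge on their path in $F$.
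* **Sparsifiers** [BSS12]. For $0<\delta<1$, a weighted graph on $d$ vertices with Laplacian $L$ has a reweighted subgraph with $O(d/\delta^2)$ edges and Laplacian $\approx_\delta L$. It can be computed with $\operatorname{poly}(d,1/\delta)$ operations. We apply this only to graphs of constant size.

## 3 Prior work on SDD and two-sparse systems

The solvers of [ST04, KMP10] precondition a graph by a low-stretch tree and a few more edges, eliminate vertices of small degree, and recurse. An idea of [KMP10] that we retain is that crude upper bounds on leverage scores suffice for sampling. The same authors later reduced $\log^2n$ to $\log n$ [KMP11].

Cohen et al. [CKM+14] showed that a sample need not approximate the graph spectrally, as long as it reduces the error in expectation. This brought the overhead to about $\sqrt{\log n}$. Jambulapati and Sidford [JS21] replaced the tree by a slightly denser subgraph and obtained the bound quoted above. We use their mean-square notion of error. Time $O(m\log(1/\epsilon))$ was known for planar graphs [KM07], and for graphs whose average degree exceeds a fixed power of $\log n$ [KLP12].

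For a real two-sparse factor $B$, Daitch and Spielman [DS08] obtained a nearly linear time solver by computing a diagonal scaling that makes the system SDD. Ahmadinejad et al. [AJSS19] did so without being given the factor. These running times have logarithmic factors in $n$ and in a condition number. Jiang et al. [JKLS25] gave a dynamic data structure that finds the large entries of $Bx$ for two-sparse $B$, with polylogarithmic overhead in the size and in the magnitudes of the entries. Section 6 solves an offline version of that task, by a different method.

Kyng et al. [KLP+16] solve Hermitian, and more generally block, diagonally dominant systems. They need $O(m\log n+n\log^{2+o(1)}n)$ preprocessing and $O((m+n\log^{1+o(1)}n)\log(1/\epsilon))$ time per solve. They alternate approximate elimination with the uniform subsampling of Cohen et al. [CLM+15]. Our outer recursion has the same shape, and Section 9 adapts their elimination routine.

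## 4 Our contribution

**Theorem 4.1.** *Given a two-sparse $B\in\mathbb C^{m\times n}$, a vector $b$ and $\epsilon\in(0,1)$, let $A=B^*B$. In the model of Section 2, a random vector $x$ with $\mathbb E\|x-A^+b\|_A^2\le\epsilon^2\|A^+b\|_A^2$ can be computed in expected time*
$$O\!\left(m+n+\frac{m\log(1/\epsilon)}{\log(2+m/n)}\right).$$

Elimination reduces the problem to the case where $m/n$ exceeds a large constant. We would then like to recurse on a sample of the rows. Two difficulties arise.

First, a sample without logarithmic oversampling badly underestimates $A$ in a few directions, and an inexact recursive solve may put its error there. In [CKM+14] this is prevented by solving to accuracy $1/\operatorname{polylog}n$, which costs a factor $\log\log n$. We let the error occur and remove it afterwards. We build nested subspaces $V_0\supseteq V_1\supseteq\cdots$ of geometrically decreasing dimension, such that the large part of any error lies in a small subspace. Corrections in these subspaces, computed from fresh samples of the original rows, remove it.

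Second, every correction needs its own list of important rows, and we cannot afford to scan all rows for each one. Each list consists of the rows that are large on certain random vectors. We merge all these vectors into a single test that never rejects a wanted row and rejects most others.

### 4.1 Implications for diagonally dominant systems

If $A$ is Hermitian and diagonally dominant, then
$$x^*Ax=\sum_{i<j,\ A_{ij}\ne0}|A_{ij}|\,\Big|x_i+\frac{A_{ij}}{|A_{ij}|}x_j\Big|^2+\sum_i\Big(A_{ii}-\sum_{j\neq i}|A_{ij}|\Big)|x_i|^2 .$$
This gives a two-sparse factor with at most as many nonzero rows as $A$ has nonzero entries.

**Corollary 4.2.** *The conclusion of Theorem 4.1 holds for every $n\times n$ SDD or Hermitian diagonally dominant matrix $A$ with $m$ nonzero entries.*

By Markov's inequality, running the algorithm with $\epsilon\sqrt\delta$ gives $\|x-A^+b\|_A\le\epsilon\|A^+b\|_A$ with probability at least $1-\delta$. In particular, if $m\ge n^{1+c}$ for a constant $c>0$, then inverse polynomial error and failure probability cost $O(m)$ expected time.

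**Conventions for Sections 5 to 8.** Let $k$ be a large absolute constant, fixed in Section 8. Put
$$K=m/n,\qquad n_j=nk^{-j},\qquad p_j=(n_j/m)^{1/7}=K^{-1/7}k^{-j/7}.$$
We assume $K\ge K_0$, where $K_0$ is a large constant chosen after $k$. Constants hidden by $O(\cdot)$ may depend on $k$. Bases of exponentials, as in $4^j$ or $c_1^j$, do not. A sample of the rows at rate $p_j$ takes expected time $O(p_jm)$: draw its size, and then that many distinct indices.

## 5 A Hierarchy of Subspaces

**Theorem 5.1.** *In expected time $O(m)$ one can compute a set $T$ of $n$ linearly independent rows, and injective matrices $P_0=I,P_1,\dots,P_L$ with ranges $V_0\supseteq\dots\supseteq V_L\neq V_{L+1}:=\{0\}$, such that the following hold for $0\le j\le L$.*

*(a) $\dim V_j\le n_j$, and the rows of $T$ vanish on $V_j$ except for a known list of at most $n_j$.*

*(b) For $j<L$, the columns of $P_{j+1}$ are indexed by a subset of those of $P_j$, and $P_{j+1}=P_j\Pi_j$. The matrix $\Pi_j$ is the identity on that subset and has at most one nonzero per row. Only the $\Pi_j$ are stored.*

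*(c) Every $u$ satisfies $\operatorname{dist}_A(u,V_{j+1})\le\Lambda_j\|u\|_{A_T}$, where $\Lambda_j=K^{c4^j}$ and $c\geq1$ depends only on $k$.*

The large size of $\Lambda_j$ is harmless, since only $\log\Lambda_j$ will enter the running time. The construction follows the contract, sample and verify scheme of the spanning tree algorithm in [KKT95].

### 5.1 Contraction

Consider the following step for a two-sparse matrix $N$ of any rank.

> **Contract**
> *Input:* $N$ and a set of frozen columns.
> 1. The *pivot* of an unfrozen nonzero column $v$ is the first row $e$ that maximizes $|N_{ev}|$. If this row is also nonzero in a column $u$, then $v$ points to $u$.
> 2. Choose a set $F$ of at least a third of the unfrozen columns, with no member pointing to another.
> 3. For $v\in F$, substitute $x_v=-(N_{eu}/N_{ev})x_u$ if $v$ points to $u$, and $x_v=0$ otherwise.

A graph of out-degree at most one can be 3-colored in linear time, which gives step 2. The resulting matrix is two-sparse, and the pivots of $F$ become zero rows.

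Run rounds $l=0,1,\dots$ of this step. Let $C_l$ be the set of columns present before round $l$, and let $F_l=C_l\setminus C_{l+1}$. Let $I_l$ extend a vector on $C_l$ to all columns through the substitutions made so far. It has at most one nonzero per row. For $v\in F_l$, let $\phi_v$ be column $v$ of $I_l$. The vectors $\phi_v$ of one round have disjoint supports and vanish on $C_{l+1}$.

Put $\gamma=3/4$. If at most $2\gamma^l|C_0|$ columns are frozen in round $l$, then induction gives
$$|C_l|\le8\gamma^l|C_0|.\tag{1}$$
The substitutions are steps of Gaussian elimination. So if the rows of $N$ are independent, those not yet used as pivots stay independent, and there are at most $|C_l|$ of them. Under (1), all rounds together then take time $O(|C_0|)$.

For a vector $u$, put $u^{(l)}=I_l(u|_{C_l})$. Then $u^{(l)}-u^{(l+1)}=\sum_{v\in F_l}c_v\phi_v$ for some coefficients $c_v$. The pivot $e(v)$ annihilates $u^{(l+1)}$ and the other vectors $\phi_{v'}$ of its round. Hence
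$$|c_v|\,\|N\phi_v\|_\infty=|N_{e(v)}u^{(l)}|,\tag{2}$$
where the right side is read as zero if $v$ has no pivot. Distinct removed columns have distinct pivots.

**Lemma 5.2.** *Let $S$ contain the pivots used. Suppose a two-sparse row $a$ satisfies $|a\phi_v|\le\lambda\|N\phi_v\|_\infty$ for every $v$ removed before round $l$. Then $|a(u-u^{(l)})|\le3^l\lambda\|N_Su\|_\infty$ for all $u$.*

**Proof.** A two-sparse row meets the supports of at most two vectors $\phi_v$ in each round. By (2), $\|N_Su^{(i+1)}\|_\infty\le3\|N_Su^{(i)}\|_\infty$. By (2) again, $|a(u^{(i)}-u^{(i+1)})|\le2\lambda3^i\|N_Su\|_\infty$. Sum over $i<l$. ∎

### 5.2 Choosing the rows

Contracting $B$ itself could cost $m$ in every round, so we first select few rows that control the others. Let $r$ be a large integer constant and put $\lambda_l=3^{r4^{\lfloor l/r\rfloor}}$. Then $\lambda_l\ge3^l$ and
$$\lambda_{r+l}=\lambda_l^4\ge3^{r+l+1}\lambda_l^2 .$$

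A *certificate* for a two-sparse matrix $B$ of any rank is a set $S$ of independent rows, together with column sets $R_0\supseteq R_1\supseteq\cdots$, such that $|R_l|\le\gamma^ln$ and
$$\|Bw\|_\infty\le\lambda_l\|B_Sw\|_\infty\quad\text{whenever $w$ vanishes on $R_l$.}\tag{3}$$

> **Certify**
> *Input:* a two-sparse $B$. *Output:* a certificate, which is empty if $n=0$.
> 1. Run $r$ rounds on $B$ with nothing frozen. Let $S_0$ be the pivots used and $C_l$ the column sets. Put $B'=BI_r$.
> 2. Sample the rows at rate $1/4$ to get $X$. Let $(S_1,R^1)=\text{Certify}(B'_X)$.
> 3. Contract $B'_{S_1}$ completely, freezing $R^1_l$ in round $l$. Let $C'_l$ be the column sets.
> 4. Row $e$ *passes* if $|B'_e\phi_v|\le\lambda_l\|B'_{S_1}\phi_v\|_\infty$ for all $l$ and all $v$ removed in round $l$ of step 3. Let $Y$ be the set of rows that fail.
> 5. Let $(S_2,R^2)=\text{Certify}(B'_{S_1\cup Y})$.
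> 6. Return $S=S_0\cup S_2$, with $R_l=C_l$ for $l<r$ and $R_{r+l}=C'_l\cup R^2_l$ for $l\ge0$.

**Lemma 5.3.** *For large enough $r$, Certify returns a certificate in expected time $O(m+n)$.*

**Proof.** The matrix $B'$ has $n'\le(2/3)^rn$ columns. The rows of $S$ are independent, because those of $S_2$ remain independent after the elimination of $S_0$. The sets $R_l$ are nested. For $l<r$ we have $|R_l|\le(2/3)^ln$, and (1) gives $|R_{r+l}|\le9\gamma^ln'\le\gamma^{r+l}n$ for large $r$.

For $l<r$, condition (3) is Lemma 5.2 with $\lambda=1$. Now let $w$ vanish on $R_{r+l}$, and put $s=\|B_Sw\|_\infty$ and $w'=w|_{C_r}$. Lemma 5.2 gives $\|Bw-B'w'\|_\infty\le3^rs$, so $\|B'_{S_2}w'\|_\infty\le2\cdot3^rs$. Since $w'$ vanishes on $R^2_l$, we get $|B'_ew'|\le2\cdot3^r\lambda_ls$ for $e\in S_1\cup Y$. Since $w'$ vanishes on $C'_l$, Lemma 5.2 gives $|B'_ew'|\le2\cdot3^{r+l}\lambda_l^2s$ for every passing row. Thus $\|Bw\|_\infty\le3^{r+l+1}\lambda_l^2s\le\lambda_{r+l}s$.

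We bound $|Y|$ by a sample compression argument, as in [LW86]. Every row of $X$ passes, because the vectors $\phi_v$ of round $l$ vanish on $R^1_l$. The test is determined by $S_1$ and by the sets removed in step 3. By (1), the number of possible tests is at most
$$2^{32n'}\sum_{i\le n'}\binom mi\le2^{32n'}100^{n'}e^{m/100}.$$
A test that fails $y$ rows is the actual test with probability at most $(3/4)^y$. So $\mathbb E(4/3)^{|Y|}$ is at most the number of tests, and Jensen's inequality gives $\mathbb E|Y|\le m/25+120n'$. In expectation, the two recursive calls therefore have at most $0.29m+123n'\le(m+n)/2$ rows and columns in total.

It remains to carry out step 4 in linear time. Form a forest whose $O(n')$ nodes are the pairs $\nu=(v,l)$ with $v\in C'_l$. The parent of $(v,l)$ is $(v,l+1)$ if $v$ survives round $l$, and $(u,l+1)$ if $x_v$ is replaced by a nonzero multiple of $x_u$. Let $\phi_\nu$ be column $v$ of the matrix $I_l$ of step 3, and let $\theta$ be the sum of $\phi_\nu$ over the roots. Then $\phi_\nu$ is a scalar $\kappa_\nu$ times the restriction of $\theta$ to the leaves below $\nu$. These scalars and $\theta$ are computed from the roots down.

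If $v$ is removed in round $l$, give $\nu=(v,l)$ the weight $h_\nu=|\kappa_\nu|/(\lambda_l\|B'_{S_1}\phi_\nu\|_\infty)$, which may be infinite. Give the other nodes weight zero, and read $0\cdot\infty$ as $0$. A row $\alpha x_u+\beta x_v$ passes exactly when

* $|\alpha\theta_u|h_\nu\le1$ at the nodes that have leaf $u$ below them but not $v$,
* $|\beta\theta_v|h_\nu\le1$ at the nodes that have $v$ but not $u$, and
* $|\alpha\theta_u+\beta\theta_v|h_\nu\le1$ at the common ancestors.

These are three path maximum queries per row. ∎

**Proof of Theorem 5.1.** Take $r$ so large that also $8\gamma^r\le1/k$, and compute a certificate $(T,R)$. Eventually $R_l$ is empty, so (3) shows that $B_T$ is invertible.

Contract $B_T$ completely. The *volume* of $v\in C_l$ is the number of nonzeros of $B$ in the columns on which column $v$ of $I_l$ is supported. In round $l$, freeze $R_l$ and the at most $\gamma^ln$ columns of volume above $d_l=2K\gamma^{-l}$. Put $P_j=I_{jr}$. Then (a) and (b) follow from (1) and the construction.

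For $v\in F_l$, (3) gives $\|B\phi_v\|_\infty\le\lambda_l\|B_T\phi_v\|_\infty$, and $B\phi_v$ has at most $d_l$ nonzeros. By (2),
$$\|B(u^{(l)}-u^{(l+1)})\|_2^2\le2\sum_{v\in F_l}|c_v|^2\|B\phi_v\|_2^2\le2d_l\lambda_l^2\|B_Tu^{(l)}\|_2^2 .$$
The same bound holds with $B_T$ on the left and $1$ in place of $\lambda_l$. Therefore
$$\|u-u^{(l)}\|_A\le\lambda_l\prod_{i<l}\big(1+\sqrt{2d_i}\big)\,\|u\|_{A_T}.$$
For $l=(j+1)r$, the logarithm of this factor is $O(4^j\log K)$. This proves (c). ∎

## 6 Finding the Heavy Rows

Fix the hierarchy. A *vector of level $j$* is indexed by the columns of $P_j$. Such a vector $X$ *hits* row $e$ if $|B_eP_jX|\ge1$. We need the exact hits of many vectors in total time $O(m)$.

Write row $e$ of $BP_j$ as $\alpha x_u+\beta x_v$, taking $\beta=0$ and $v=u$ if it has fewer than two nonzeros. This form is obtained from the form at level $j-1$ in constant time.

A *screen* of level $j$ consists of a vector $y$ of that level and a forest on its coordinates with edge weights in $[0,1]$. Let $U(u,v)$ be the maximum weight on the path from $u$ to $v$, with $U(u,u)=0$ and $U(u,v)=1$ if there is no path. It satisfies the ultrametric inequality. The *score* of a row and the *mass* of the screen are
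$$Q(e)=|\alpha y_u+\beta y_v|+(|\alpha y_u|+|\beta y_v|)\,U(u,v),\qquad\Phi=\sum_e\min\{1,\sqrt{Q(e)}\}.$$
At most $\Phi$ rows have score at least 1. By path maxima, $q$ rows given in level-$j$ form are scored in time $O(q+n_j)$. We regard a vector $X$ as a screen with $U=0$, so that its score is $|B_eP_jX|$.

A screen of level $j+1$ can be *lifted* to level $j$. Replace $y$ by $\Pi_jy$, and attach each new coordinate by an edge of weight zero to the coordinate from which $\Pi_j$ interpolates it, if there is one. A score doubles if exactly one of $u,v$ is set to zero by $\Pi_j$, and is unchanged otherwise.

We also use a randomly shifted grid, a standard device in geometric algorithms [Aro98]. Choose a uniform point of the unit square. For each $s\ge1$, partition $\mathbb C$ into half-open squares of side $2^{-s}$ with a corner at that point. Let $d(z,z')$ be the infimum of the sides of the squares containing both $z$ and $z'$, or $1$ if there is none. Then $d$ is an ultrametric, and $d(z,z')<1$ implies $|z-z'|\le2d(z,z')$. Also $\Pr[d(z,z')>2^{-s}]\le2^{s+1}|z-z'|$. Summing over $s$ gives
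$$\mathbb E\sqrt{d(z,z')}=O\big(\sqrt{|z-z'|}\big).\tag{4}$$
We evaluate $d$ in expected constant time by starting at scale $|z-z'|/2$ and doubling.

> **Merge**
> *Input:* screens $(y^1,U^1)$ and $(y^2,U^2)$ of level $j$. *Output:* a screen of level $j$.
> 1. Draw a grid, and draw $\zeta$ uniformly from $[1,2]$.
> 2. Coordinate $u$ has type $i=1$ if $|y^1_u|\ge\zeta|y^2_u|$, and type $i=2$ otherwise. Put $y_u=y^i_u$ and $z_u=y^{3-i}_u/y_u$, with $0/0=0$.
> 3. Define $\omega(u,v)=1$ if $u$ and $v$ have different types. If both have type $i$, let $\omega(u,v)$ be the smaller of $1$ and
> $$\max\big\{U^i(u,v),\ d(z_u,z_v),\ \min(|z_u|,|z_v|)\,U^{3-i}(u,v)\big\}.$$
> 4. Sample the rows at rate $p_j$. Compute a minimum spanning forest of their pairs $(u,v)$ under the weights $\omega$.
> 5. Return the vector $5y$ with this forest.

**Lemma 6.1.** *Merge takes expected time $O((j+1)p_jm)$. Its output always satisfies $Q(e)\ge\max\{Q^1(e),Q^2(e)\}$ for all rows $e$. For an absolute constant $c_0\ge1$,*
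$$\mathbb E\Phi\le c_0(\Phi^1+\Phi^2)+p_jm.$$

**Proof.** The time bound holds because $\omega$ is evaluated only on the sample. Fix a row. Put $\Delta=|\alpha y_u+\beta y_v|$, $\mu=|\alpha y_u|+|\beta y_v|$ and $\rho=U(u,v)$, so that $Q=5(\Delta+\mu\rho)$. All entries of $z$ have modulus at most 2. If $\rho=1$, both old scores are at most $4\mu\le Q$.

Suppose $\rho<1$. All coordinates on the forest path from $u$ to $v$ have the same type $i$, their values $z$ are within $2\rho$ of each other, and $U^i(u,v)\le\rho$. So $Q^i\le\Delta+\mu\rho$. Some edge $(u',v')$ of the path, if the path is nonempty, has $U^{3-i}(u',v')\ge U^{3-i}(u,v)$. Since $\max(|z_u|,|z_v|)\le\min(|z_{u'}|,|z_{v'}|)+2\rho$, we obtain
$$\max(|z_u|,|z_v|)\,U^{3-i}(u,v)\le3\rho .$$
Moreover,
$$\alpha y^{3-i}_u+\beta y^{3-i}_v=z_u(\alpha y_u+\beta y_v)+\beta y_v(z_v-z_u).$$
Hence $Q^{3-i}\le2\Delta+2\mu\rho+3\mu\rho\le Q$.

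For the mass, put $\hat Q=5(\Delta+\mu\,\omega(u,v))$. By the sampling bound of [KKT95], in expectation at most $n_j/p_j\le p_jm$ rows have $Q>\hat Q$. So it suffices to prove $\mathbb E\,\hat Q^{1/2}=O(\sqrt q)$ with an absolute constant, where $q=Q^1+Q^2$.

Put $a=\alpha(y^1_u,y^2_u)$, $a'=-\beta(y^1_v,y^2_v)$ and $\sigma=\|a\|_1+\|a'\|_1$. Then $\|a-a'\|_1\le q$ and $\hat Q\le10\sigma$. We may therefore assume $q<\sigma/100$, so that both $a$ and $a'$ have 1-norm at least $0.49\sigma$.

The types of $u$ and $v$ differ only if $\big||a_1|-\zeta|a_2|\big|\le2q$. This forces $|a_2|\ge\sigma/10$, so it has probability $O(q/\sigma)$. Its contribution to $\mathbb E\,\hat Q^{1/2}$ is $O(q/\sqrt\sigma)=O(\sqrt q)$.

If both types equal $i$, then $|a_i|,|a'_i|\ge\sigma/10$, and so $|z_u-z_v|=O(q/\sigma)$. Each of $\Delta$, $\mu U^i(u,v)$ and $\mu\min(|z_u|,|z_v|)U^{3-i}(u,v)$ is at most $q$. Thus $\hat Q\le10q+5\sigma\,d(z_u,z_v)$, and (4) finishes the proof. ∎

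**Theorem 6.2.** *Suppose that for each $j\le L$ we are given $N_j\ge1$ possibly random vectors of level $j$, each of expected mass at most $3p_jm$. The exact set of rows hit by each vector can be found in total expected time*
$$O\Big(m+\sum_jc_1^jN_j^{c_1}p_jm\Big),$$
*where $c_1$ is an absolute constant.*

**Proof.** For $j=L,\dots,0$, merge the vectors of level $j$ along a balanced binary tree. For $j<L$, merge the result with the lifted screen from level $j+1$. This builds one binary tree of screens. It has at most $2N_j$ nodes of level $j$, at depth at most $j+2+\log_2N_j$.

Each such node adds at most $3p_jm$ to the expected mass, and each step towards the root multiplies this contribution by at most $2c_0$. The expected sum of the masses of all nodes is therefore
$$O\Big(\sum_jN_j(2c_0)^{j+2+\log_2N_j}p_jm\Big).$$

Give all rows to the root. Each node scores the rows it receives and hands those of score at least 1 to its children. Scores never decrease towards the root, so every leaf receives all the rows that it hits. A node hands on no more rows than its mass. The costs of merging and scoring are thus within the stated bound. ∎

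## 7 Sampling the Rows

Draw nested sets of rows $H'_0\supseteq H'_1\supseteq\cdots$, where $H'_j$ contains each row independently with probability $p_j$. Put $H_j=T\cup H'_j$ and $G_j=P_j^*A_{H_j}P_j$. The importance of row $e$ at level $j$ is
$$\tau_j(e)=B_eP_jG_j^{-1}P_j^*B_e^*=\max_{0\ne u\in V_j}\frac{|B_eu|^2}{\|u\|^2_{A_{H_j}}}.$$
The argument of [CLM+15] gives
$$\mathbb E\sum_e\min\{1,\tau_j(e)\}\le2n_j/p_j.\tag{5}$$
Indeed, let $\tau^+(e)$ be the same quantity computed with $H_j\cup\{e\}$. It equals $\tau_j(e)$ or $\tau_j(e)/(1+\tau_j(e))$, and it does not depend on whether $e\in H'_j$. So $p_j\sum_e\mathbb E\tau^+(e)=\mathbb E\sum_{e\in H'_j}\tau_j(e)\le n_j$, which implies (5).

We detect important rows by random projection, as in [SS08]. A *probe* of level $j$ is a vector
$$X=\frac4{p_j}M^*(B_{H_j}P_j)^*g,$$
where $M$ is a fresh $\frac14$-solver for $G_j$ and $g$ is a fresh vector of independent random signs.

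**Lemma 7.1.** *Conditional on the sets $H_i$, a probe of level $j$ hits any given row with $\tau_j(e)\ge p_j^2$ with probability at least $1/8$. Its unconditional expected mass is at most $3p_jm$.*

**Proof.** Let $a=B_eP_j$, $\tau=\tau_j(e)$ and $f=B_{H_j}P_jMa^*$. Then $aX=4f^*g/p_j$ and $\|f\|_2=\|Ma^*\|_{G_j}$. Also $\|G_j^{-1}a^*\|_{G_j}=\sqrt\tau$. By Definition 2.1, $\mathbb E\|f\|_2^2\le25\tau/16$, and $\|f\|_2\ge\sqrt\tau/2$ with probability at least $3/4$.

For fixed $f$ we have $\mathbb E|f^*g|^4\le3\|f\|_2^4$. The Paley–Zygmund inequality gives $|f^*g|\ge\|f\|_2/2$ with probability at least $3/16$. Since $9/64>1/8$, the first claim follows.

We also have $\mathbb E|aX|^2\le25\tau/p_j^2$. By concavity and (5), the expected mass is at most $m\,(50n_j/(p_j^3m))^{1/4}=50^{1/4}p_jm\le3p_jm$. ∎

Choose integers $\nu_i=O(4^i\log K)$ with $(7/8)^{\nu_i}\le p_i^2/(9\Lambda_i^2)$.

> **Sample**$(j)$
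> 1. For every $i$ with $j\le i\le L$, take $\nu_i$ fresh probes of level $i$.
> 2. Let $S$ consist of $H_j$ and all rows hit by these probes. Put $s_e=1$ for $e\in S$.
> 3. Independently for $e\notin S$, put $s_e=1/p_j$ with probability $p_j$, and $s_e=0$ otherwise.
> 4. Return $Y=\sum_es_eB_e^*B_e$.

We only ever use $P_j^*Y$, so the rows of $T$ that are known to vanish on $V_j$ are not listed. If $k^{1/7}\ge8$, the expected number of listed rows is at most
$$n_j+2p_jm+3\sum_{i\ge j}\nu_ip_im=O(4^jp_jm\log K).\tag{6}$$

**Theorem 7.2.** *Condition on the sets $H_i$. The output of Sample$(j)$ satisfies $Y\succeq A_{H_j}$ and $\mathbb EY=A$. For every fixed $z\in\mathbb C^n$,*
$$[\![P_j^*(Y-A)z]\!]_{G_j^{-1}}\le\sqrt{p_j}\,\|z\|_A .$$

**Proof.** The first two claims are immediate. Given $S$, the numbers $s_e-1$ are independent and have mean zero. So the square of the left side is at most
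$$p_j^{-1}\sum_e\Pr[e\notin S]\,\tau_j(e)\,|B_ez|^2 .$$
It suffices to show that $\Pr[e\notin S]\,\tau_j(e)\le p_j^2$.

This is clear if $\tau_j(e)<p_j^2$. Otherwise let $i\le L$ be the largest index with $\tau_i(e)\ge p_i^2$. Take $u\in V_j$ with $\|u\|_{A_{H_j}}=1$. By Theorem 5.1(c), $u=w+v$ with $\|w\|_A\le\Lambda_i$ and $v\in V_{i+1}$. If $i=L$ then $v=0$. If $i<L$, then $\tau_{i+1}(e)\le1$ and $H_{i+1}\subseteq H_j$, so
$$|B_ev|\le\|v\|_{A_{H_{i+1}}}\le1+\Lambda_i .$$
In both cases $|B_eu|\le3\Lambda_i$, and hence $\tau_j(e)\le9\Lambda_i^2$. By Lemma 7.1, the probes of level $i$ all miss $e$ with probability at most $p_i^2/(9\Lambda_i^2)$. Since $p_i\le p_j$, the claim follows. ∎

## 8 Solving Dense Systems

Let $\bar x=A^{-1}b$. Choose integers $t_j=O(4^j\log K)$ with
$$4\cdot2^{-t_j}\Lambda_j^2\le\sqrt{p_j}.\tag{7}$$
The following routine approximately minimizes the error over $x+V_j$.

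> **Correct**$(j)$
> 1. Put $t=t_j$, and draw $Y_1,\dots,Y_{t+1}$ independently by Sample$(j)$.
> 2. Put $Z=\sum_{i=1}^t2^{-i}Y_i+2^{-t}Y_{t+1}$.
> 3. Build a fresh $2^{-t}$-solver $M$ for $P_j^*ZP_j$.
> 4. Replace $x$ by $x+P_jMP_j^*(b-Zx)$.

The geometric weights split the error into a part that is small in the $A$-norm and a part that is exponentially small in the $A_T$-norm. In the next two lemmas we condition on the hierarchy and on the sets $H_i$.

**Lemma 8.1.** *Fix $x$, and let $y$ be the point of $x+V_j$ nearest to $\bar x$ in the $A$-norm. The output of Correct$(j)$ can be written as $y+w+u$, where*
$$[\![w]\!]_A\le3\sqrt{p_j}\,\|y\|_A,\qquad[\![u]\!]_{A_T}\le2^{-t_j}\big(\|x-\bar x\|_A+\|y\|_A\big).$$

**Proof.** Drop the index $j$ from $P,G,p,t$. Since $K\geq K_0$, we may assume $\sqrt p\le1/10$. For $W\succeq A_{H_j}$, let $z(W)$ be the unique point of $x+V_j$ with $P^*(Wz(W)-b)=0$. In particular $z(A)=y$. If also $W'\succeq A_{H_j}$, then $P^*W'(z(W')-z(W))=P^*(W-W')z(W)$. As $P^*W'P\succeq G$, this gives
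$$\|z(W')-z(W)\|_{W'}\le\|P^*(W'-W)z(W)\|_{G^{-1}}.\tag{8}$$

Define
$$W_i=\sum_{l\le i}2^{-l}Y_l+2^{-i}A,\qquad z_i=z(W_i),\qquad 0\le i\le t.$$
Then $W_i\succeq A_{H_j}$, $W_i\succeq2^{-i}A$ and $W_i-W_{i-1}=2^{-i}(Y_i-A)$. The vector $z_{i-1}$ is independent of $Y_i$. By (8) and Theorem 7.2,
$$[\![z_i-z_{i-1}]\!]_A\le2^{-i/2}\sqrt p\,[\![z_{i-1}]\!]_A .$$
So $w=z_t-y$ satisfies
$$[\![w]\!]_A\le\Big(\prod_{i\ge1}(1+2^{-i/2}\sqrt p)-1\Big)\|y\|_A\le3\sqrt p\,\|y\|_A .$$

Let $z=z(Z)$. Since $Z-W_t=2^{-t}(Y_{t+1}-A)$, the same two results give $[\![z-z_t]\!]_Z\le2^{-t}\cdot2\sqrt p\,\|y\|_A$. Since $Z$ is a convex combination of the $Y_i$, they also give $[\![z-y]\!]_Z\le\sqrt p\,\|y\|_A$. From $\mathbb EZ=A$ we get $[\![y-x]\!]_Z=\|y-x\|_A\le\|x-\bar x\|_A$.

An exact solve in step 4 would return $z$. So the actual output $x'$ satisfies
$$[\![x'-z]\!]_Z\le2^{-t}[\![z-x]\!]_Z\le2^{-t}\big(\|x-\bar x\|_A+\sqrt p\,\|y\|_A\big).$$
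Take $u=x'-z_t$ and use $Z\succeq A_T$. ∎

The vector $u$ may have a very large $A$-norm, but it is close to $V_{j+1}$, where later corrections can remove it. We order the corrections as in a multigrid W-cycle [TOS01].

> **Cycle**$(j)$
> If $j\le L$, run Cycle$(j+1)$, then Correct$(j)$, then Cycle$(j+1)$.

**Lemma 8.2.** *Started from $x=0$, Cycle$(0)$ ends with $[\![x-\bar x]\!]_A=O(K^{-1/14})\|\bar x\|_A$.*

**Proof.** Normalize $\|\bar x\|_A=1$. For the current random iterate put
$$D_i=1+\big(\mathbb E\operatorname{dist}_A(x-\bar x,V_i)^2\big)^{1/2}.$$
Then $1=D_0\le\dots\le D_{L+1}=1+[\![x-\bar x]\!]_A$. In Lemma 8.1 we have $[\![y-\bar x]\!]_A=D_j-1$ and $[\![y]\!]_A\le D_j$. By that lemma and Theorem 5.1(c), the values $D'$ after Correct$(j)$ satisfy
$$D'_{i+1}\le(1+3\sqrt{p_j})D_j+2^{1-t_j}\Lambda_iD_{L+1}\qquad(j\le i\le L).\tag{9}$$

Put $\pi_j=\prod_{i=j}^L(1+4\sqrt{p_i})$. Then $\pi_j\le\pi_0=1+O(K^{-1/14})\le2$. We prove the following by downward induction on $j$.

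*For any $\Gamma$, if $D_j\le\Gamma$ and $D_{i+1}\le\Lambda_i\Gamma$ for $j\le i\le L$ when Cycle$(j)$ starts, then $D_{L+1}\le\pi_j\Gamma$ when it ends.*

This is trivial for $j=L+1$. For $j\le L$, the hypothesis holds for the first call of Cycle$(j+1)$ with $\Lambda_j\Gamma$ in place of $\Gamma$. After that call $D_{L+1}\le2\Lambda_j\Gamma$. The value $D_j$ is unchanged, because $x$ moved within $V_{j+1}$. By (7) and (9), Correct$(j)$ leaves
$$D_{i+1}\le\big(1+3\sqrt{p_j}+\sqrt{p_j}\,\Lambda_i/\Lambda_j\big)\Gamma\qquad(j\le i\le L).$$
So the hypothesis holds for the second call with $(1+4\sqrt{p_j})\Gamma$ in place of $\Gamma$. This completes the induction.

At $x=0$ we have $D_0=1$ and $D_{i+1}\le2\le\Lambda_i$. Apply the statement with $j=0$ and $\Gamma=1$. ∎

The probes do not depend on $x$ or $b$, so they can all be generated in advance. Below, every solver needed by a probe or a correction is assembled from $\frac12$-solvers supplied by recursive calls.

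> **DenseSolver**
> *Input:* $B$ with $m\ge K_0n$. *Output:* a linear circuit.
> 1. Build the hierarchy and the sets $H_j$.
> 2. Generate all probes needed by Cycle$(0)$, and find their hits by Theorem 6.2.
> 3. Return the circuit that maps $b$ to the result of Cycle$(0)$ started from $x=0$.
>
> If a recursive call of level 0 would receive all $m$ rows, abort and return the zero circuit.

**Theorem 8.3.** *There are constants $k$ and $K_0\ge2^{16}$ with the following property. If $K\ge K_0$ and the recursive calls return $\frac12$-solvers, then DenseSolver returns a $K^{-1/16}$-solver. Its expected time is $O(m)$ plus a constant times the expected time of the recursive calls.*

*At level $j$ it makes $O(32^j\log^2K)$ calls. Each is on a two-sparse matrix of full column rank with at most $n_j$ columns and, in expectation, $O(16^jp_jm\log^2K)$ rows. Each has either fewer columns than $B$, or the same columns and fewer rows.*

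**Proof.** Consider first an idealized run that never aborts, in which the offending calls return exact inverses at no cost. The search in step 2 is exact. So, given the hierarchy and the $H_j$, the samples are independent and Lemma 8.2 applies.

Correct$(j)$ is run $2^j$ times and makes $t_j$ calls each time. By (6), its matrix $Z$ lists $O(16^jp_jm\log^2K)$ rows in expectation. The number of probes of level $j$ is
$$N_j=\nu_j\sum_{i\le j}2^i(t_i+1)=O(32^j\log^2K).$$
Each probe makes two calls, on $O(p_jm)$ rows in expectation. All these matrices have full column rank because $H_j\supseteq T$.

There is a single matrix $Z$ of level 0, and its rows include $H_0$. By Markov's inequality, the real run aborts with probability $O(K^{-1/7}\log^2K)$. An aborted run has relative error 1, and any other run agrees with the idealized one. The mean squared relative error is thus $O(K^{-1/7}\log^2K)$, which is at most $K^{-1/8}$ for large $K_0$.

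To implement the cycle, compute all vectors $P_j^*b$ in time $O(n)$ and store $x$ as $\sum_iP_i\xi_i$. When Cycle$(j+1)$ ends, add $\Pi_j\xi_{j+1}$ to $\xi_j$ and clear $\xi_{j+1}$, at cost $O(n_j)$. During Correct$(j)$ only $\xi_0,\dots,\xi_j$ are nonzero. So $B_ex$ costs $O(j+1)$ for each listed row.

By Lemma 7.1 and Theorem 6.2, the expected work that is not charged to the recursive calls is now
$$O\Big(m+\sum_jc_2^j(\log K)^{c_2}K^{-1/7}k^{-j/7}m\Big)$$
for an absolute constant $c_2\ge512$. Fix $k$ with $k^{1/7}\ge2c_2$. This bound is then $O(m)$. ∎

## 9 Solving General Systems

When $m<K_0n$, we reduce the number of columns and allow the number of rows to grow. The next lemma adapts the approximate Schur complement of [KLP+16], which rests on the squaring identity of [PS14]. Our version works with the column norms of $B$, so it needs no diagonally dominant scaling.

**Lemma 9.1.** *Let $m\le Kn$ and $0<\delta<1/2$. In expected time $O_{K,\delta}(n)$ one can compute a two-sparse $B'$ of full column rank, and circuits for matrices $J\succeq0$ and $P$, such that*
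$$J+P(B'^*B')^{-1}P^*\approx_\delta A^{-1}.$$
*The matrix $B'$ has $n-\lceil n/80\rceil$ columns and at most $m\,e^{O(\log^2(1/\delta))}$ rows, with an absolute constant in the exponent.*

**Proof.** Given a set $F$ of columns, call a row *inner* if it has two nonzeros and both are in $F$. For $v\in F$, let $i_v$ and $o_v$ be the sums of $|B_{ev}|^2$ over the inner rows and over the other rows.

*Choosing $F$.* At least $n/2$ columns have at most $4K$ nonzeros. Put each of them in $F$ with probability $1/10$, and then discard those with $i_v>(i_v+o_v)/5$. By Markov's inequality, at least $n/40$ columns remain in expectation. Shrinking $F$ only decreases the $i_v$. So $O(1)$ expected trials give a set of $\lceil n/80\rceil$ columns with $i_v\le o_v/4$.

Let $C$ be the other columns, and let $\Sigma$ be the Schur complement, so that $x_C^*\Sigma x_C=\min_{x_F}x^*Ax$. Put $q=\lceil2\log_2(100/\delta)\rceil$. To *sparsify* will mean to apply [BSS12] with accuracy $\delta/(4q)$.

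The terms that contain a variable $x_v$ can be written as $w_e|x_v-y_e|^2$, where $y_e$ is zero or a multiple of one other variable. We have
$$\min_{x_v}\sum_ew_e|x_v-y_e|^2=\sum_{e<f}\frac{w_ew_f}{\sum_{e'}w_{e'}}|y_e-y_f|^2.\tag{10}$$
The right side is two-sparse. It is also a graph Laplacian in the formal variables $y_e$, so it can be sparsified.

*Weakening the inner rows.* Suppose $i_v\le\eta o_v$ for all $v\in F$, with $\eta\le1/4$. Introduce a copy $x'_F$ of $x_F$. Replace each non-inner term that meets $F$ by two terms of half the weight, one for each copy. Replace each inner term $|\alpha x_u+\beta x_v|^2$ by
$$\tfrac12|\alpha x_u+\beta x'_v|^2+\tfrac12|\alpha x'_u+\beta x_v|^2 .$$
The new form is convex, is symmetric in the two copies, and equals the old one when they agree. Its Schur complement on $C$ is therefore unchanged.

No term contains two primed variables, so we can eliminate them all by (10). In each resulting clique, sparsify separately the edges that give inner rows and the remaining edges. In the first of these two graphs, only the $y_e$ that come from inner rows have edges. The weighted degree of such a $y_e$ is at most $\eta w_e$ before sparsification, and at most $2\eta w_e$ afterwards. The weights were halved, so the new $i_u$ is at most $\eta$ times the old one. The new $o_u$ is at least half the old one. Thus $\eta$ may be replaced by $2\eta^2\le\eta/2$. We perform this step $q$ times, reaching $\eta\le2^{-q}$.

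*Removing the inner rows.* Assign each inner row $e$ to one of its columns $v$. Replace its term $w_e|x_v-y_e|^2$ by $\sum_f(w_ew_f/o_v)|y_f-y_e|^2$, where $f$ ranges over the non-inner rows at $v$. By the triangle inequality, the square root of the whole form $\mathcal E$ changes by at most
$$\Big(\sum_v\sum_{e,f}\frac{w_ew_f}{o_v}|x_v-y_f|^2\Big)^{1/2}\le\sqrt{\eta\,\mathcal E}.$$
Sparsify the new bipartite graph at each $v$. No inner rows remain. Eliminate $F$ by (10) and sparsify the cliques. This gives $B'$ with $B'^*B'\approx_{\delta/2}\Sigma$.

Each of the $q+2$ steps multiplies the number of rows by $O(q^2/\delta^2)$, which gives the bound on the rows. If the columns of $F$ have at most $d$ nonzeros before a step, they have $O(d^2)$ after it. So every graph that we sparsify has size bounded in terms of $K$ and $\delta$.

*The circuits.* For the original matrix write $A_{FF}=\Omega+N$ with $\Omega=\operatorname{diag}(o_v)$. Then $0\preceq N\preceq2\operatorname{diag}(i_v)\preceq\Omega/2$. Put $R=-\Omega^{-1}N$ and $J_F=\sum_{t=0}^qR^t\Omega^{-1}$. Since $A_{FF}^{-1}-J_F=R^{q+1}A_{FF}^{-1}$, the Hermitian matrix $J_F$ lies between $(1-2^{-q})A_{FF}^{-1}$ and $(1+2^{-q})A_{FF}^{-1}$. Define
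$$J=J_F\oplus0,\qquad Px_C=(-J_FA_{FC}x_C,\ x_C).$$
Let $\bar P$ be defined like $P$, with $A_{FF}^{-1}$ in place of $J_F$. Block elimination gives
$$A^{-1}=(A_{FF}^{-1}\oplus0)+\bar P\Sigma^{-1}\bar P^*,\qquad\|\bar Px_C\|_A=\|x_C\|_\Sigma .$$
Write $\bar Px_C=(x_F,x_C)$. Then $(\bar P-P)x_C=(R^{q+1}x_F,0)$, and its squared $A$-norm is at most
$$\tfrac32\,4^{-q}\|Rx_F\|_\Omega^2\le4^{-q}\|x_F\|_N^2\le4^{-q}\|x_C\|_\Sigma^2 .$$
Hence $\|A^{1/2}(J+P\Sigma^{-1}P^*)A^{1/2}-I\|\le4\cdot2^{-q}$. Replacing $\Sigma$ by $B'^*B'$ proves the lemma. ∎

Let $h$ be a large integer constant, chosen below.

> **BuildSolver**
> *Input:* a two-sparse $B$ of full column rank. *Output:* a linear circuit, which is empty if $n=0$.
> 1. If $m\ge K_0n$, return DenseSolver$(B)$, using BuildSolver for its recursive calls.
> 2. Otherwise apply Lemma 9.1 $h$ times with $\delta=1/(10h)$, stopping early if no columns remain. Compose the results to get $B'$, $J\succeq 0$ and $P$ with $J+P(B'^*B')^{-1}P^*\approx_{1/10}A^{-1}$.
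> 3. Use two calls of BuildSolver$(B')$ to form a $\frac14$-solver $M'$. Return $J+PM'P^*$.

**Lemma 9.2.** *For large enough $h$, BuildSolver returns a $\frac12$-solver in expected time $O(m)$.*

**Proof.** We use induction on $(n,m)$ in lexicographic order. Step 1 is correct by Theorem 8.3. In step 3 we have $P(B'^*B')^{-1}P^*\preceq e^{1/10}A^{-1}$. So the relative error is at most $(e^{1/10}-1)+e^{1/10}/4<1/2$.

Let $\psi(x)=\exp\sqrt{\ln(1+x)}$. This function is positive, increasing and concave for $x\ge0$. So $n\psi(m/n)$ is concave in $m$ and nondecreasing in both $m$ and $n$. We show that the expected time is at most
$$a_1m+a_2\,n\,\psi(m/n)\tag{11}$$
for suitable constants $a_1,a_2$. This is $O(m)$, because $\psi(x)\le e(1+x)$ and $n\le m$.

Suppose $K=m/n\ge K_0$. By Theorem 8.3, the first terms of (11) for the recursive calls contribute
$$a_1\sum_jO(512^jp_jm\log^4K)\le a_1m/2$$
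when $K_0$ is large. A call of level $j$ has in expectation $O(16^j\log^2K)(Kk^j)^{6/7}n_j\le K^{0.9}k^jn_j$ rows. Also
$$\psi(K^{0.9}k^j)\le\psi(K^{0.9})\,e^{\sqrt{j\ln k}}\le\psi(K^{0.9})\,k^{j/2}.$$
By Jensen's inequality, the second terms contribute at most
$$a_2\,n\,\psi(K^{0.9})\sum_jO(32^jk^{-j/2}\log^2K)\le a_2\,n\,\psi(K)/2$$
when $K_0$ is large, since $\psi(K)/\psi(K^{0.9})$ grows faster than any power of $\log K$. These conditions on $K_0$ do not involve $a_1$, $a_2$ or $h$. Choose $a_1$ so that the remaining $O(m)$ work is at most $a_1m/2$. This proves (11) in this case.

Suppose $m<K_0n$. Then $B'$ has at most $(79/80)^hn$ columns and at most $K_0n\,e^{O(h\log^2h)}$ rows. The second terms of (11) for the two calls contribute at most
$$a_2\,n\,(79/80)^h\,e^{O(\sqrt h\log h)},$$
where the hidden constant depends on $K_0$ but not on $h$. Fix $h$ so that this is at most $a_2n/2$. The first terms and the elimination together cost $O(n)$, with a constant that does not involve $a_2$. Choose $a_2$ so that they cost at most $a_2n/2$. Since $\psi\ge1$, this proves (11). ∎

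**Proof of Theorem 4.1.** Reduce to full column rank in time $O(m+n)$, which does not decrease $m/n$. By Lemma 9.2 and Theorem 8.3, BuildSolver returns a $\rho$-solver in expected time $O(m)$. Here $\rho=1/2$ if $m<K_0n$, and $\rho=(m/n)^{-1/16}$ otherwise. In both cases $\log(1/\rho)=\Omega(\log(2+m/n))$. Iterate with $\lceil\log(1/\epsilon)/\log(1/\rho)\rceil$ independent solvers. ∎

## 10 Comments

Two nonzeros per row is a natural boundary. By naming partial sums, any linear system can be rewritten with at most three variables per equation and a proportional number of nonzeros. Kyng and Zhang [KZ17] prove hardness results of this kind for approximate solvers.

The theorem concerns arithmetic complexity, and its constants are far too large for practice. The algorithm uses exact tests for zero, and we have not studied its behavior in finite precision. It does not certify its output. When $A$ is not diagonally dominant, it needs the factor $B$ and not only the entries of $A$.

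## Appendix: The Complete Solver

The constants are chosen in the following order, each depending only on earlier ones: $c_0,c_1,c_2$; the level ratio $k$; the number of rounds $r$ and the exponent $c$; the density threshold $K_0$; then $a_1$, $h$ and $a_2$.

> **Solve**
> *Input:* a two-sparse $B$ or a Hermitian diagonally dominant $A$, a vector $b$, and $\epsilon\in(0,1)$.
> *Output:* $x$ with $\mathbb E\|x-A^+b\|_A^2\le\epsilon^2\|A^+b\|_A^2$.
> 1. If $A$ is given, factor it as in Section 4.1.
> 2. Reduce to full column rank as in Section 2. If no columns remain, return zero.
> 3. Put $\rho=1/2$ if $m<K_0n$, and $\rho=(m/n)^{-1/16}$ otherwise. Put $x=0$.
> 4. Repeat $\lceil\log(1/\epsilon)/\log(1/\rho)\rceil$ times: let $M=\text{BuildSolver}(B)$, and replace $x$ by $x+M(b-B^*Bx)$.
> 5. Return $x$, padded with zeros on the deleted columns.
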